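# Asymmetric Communication Complexity of Convex Optimization

Claude

*Autonomous unpublished manuscript*

Two processors hold Lipschitz convex functions on $[0,1]^n$, and the first must find an $\varepsilon$-minimizer of their sum. Tsitsiklis and Luo observed that it must receive order $n\log(1/\varepsilon)$ bits just to be able to name the answer. We show that, for $\varepsilon\le 1/n$, this many suffice. We give a randomized protocol, with unrestricted local computation, in which the second processor sends $O(n\log(n/\varepsilon))$ bits and the first sends $O(n^{5/2}\log n\,\log(n/\varepsilon))$. Randomization is essential. If the protocol is deterministic, $\varepsilon=1/n$, and the first processor sends polynomially many bits, then the second must send $\Omega(n^{5/4}/(\log n)^{1/4})$.

## I. INTRODUCTION

Processors $P_1$ and $P_2$ receive functions $f_1$ and $f_2$ from a class $\mathcal F$ of convex functions on $[0,1]^n$. After exchanging binary messages, $P_1$ must output a point of the cube at which $f_1+f_2$ is within $\varepsilon$ of its minimum. We assume throughout that $n\ge2$ and $\varepsilon\le10^{-3}$. We write $|\cdot|$ for the Euclidean norm and consider three classes:

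- $\mathcal G$ consists of the convex functions with $|f(x)-f(y)|\le|x-y|$.
- $\mathcal F_L\subset\mathcal G$ consists of the convex functions with $|f|\le\frac14$ and $|f(x)-f(y)|\le\frac14\|x-y\|_\infty$.
- $\mathcal F_{SC,M}$ consists of the differentiable functions with $|f'|\le M\sqrt n$ and $|x-y|^2\le\langle f'(x)-f'(y),x-y\rangle\le M|x-y|^2$.

The last two are the classes of Tsitsiklis and Luo (1987), with the strong convexity constant normalized to one.

For $\mathcal F_L$, those authors proved a lower bound of order $n\log(1/\varepsilon)$ and an upper bound of order $n^2\log(1/\varepsilon)\log(n/\varepsilon)$. They expected the factor $n^2$ to be unavoidable, reasoning that about $n\log(1/\varepsilon)$ points must be examined and that a useful report on any one of them should take about $n$ bits. Their lower bound, however, counts only the bits that reach $P_1$. We ask whether it is the true cost of that direction. Can $P_2$ get by with saying no more than the length of the answer?

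To make this precise, let a protocol consist of

(a) a rule that determines, from the bits exchanged so far, who sends the next bit or whether to stop;

(b) functions that determine each bit from the sender's input and the earlier bits;

(c) a function that determines the output from $f_1$ and the transcript.

A deterministic protocol must always be correct. A randomized protocol may use shared and private random variables, and must be correct with probability at least $2/3$ on every input. Let $B_{\rm det}(\mathcal F;\varepsilon,a)$ and $B_{\rm rand}(\mathcal F;\varepsilon,a)$ be the least worst-case number of bits sent by $P_2$, over protocols of the respective kind in which $P_1$ never sends more than $a$ bits.

Two comments on this definition are needed.

(i) Without a limit on $a$, processor $P_1$ could describe $f_1$ with exponentially many bits, and $P_2$ could reply with the solution. The interesting case is that of $a$ polynomial in $n$ and $\log(1/\varepsilon)$.

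(ii) As in the original model, local computation is free. We make no claim about running time.

### Related Research

Separate budgets for the two directions are standard in discrete communication complexity (Miltersen *et al.*, 1998). Work on convex optimization has concentrated on the total. Vempala *et al.* (2020) and Ghadiri *et al.* (2024) give cutting plane protocols with rounded cuts; their bounds allow order $n^2$ bits from each processor that supplies cuts. Basu *et al.* (2025) prove that order $n^2$ queries are necessary when each query reveals one bit, or the sign of one inner product, of the first-order information at a point. Quantized gradient methods need only order $n\log(n/\varepsilon)$ bits on well-conditioned problems, but their cost grows polynomially with the condition number (Alistarh and Korhonen, 2021).

Interior point methods (Nesterov and Nemirovskii, 1994) take about $\sqrt n\log(1/\varepsilon)$ Newton steps, and Ghadiri *et al.* use them for distributed linear programming. If $P_1$ sends Hessians and $P_2$ replies with Newton steps, then $P_2$ sends about $n^{3/2}\log(1/\varepsilon)$ bits. We know of no better bound obtainable from earlier work for general functions at high accuracy.

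The closest precursors of our method are due to Cohen *et al.* (2019) and Lee *et al.* (2019). They show that about $\sqrt n$ random measurements per Newton step suffice, up to logarithmic factors, when the feasible set is a product of sets of constant dimension intersected with an affine space. We need a statement of this kind for arbitrary convex sets, with no exact iterate maintained on the side. We obtain it from the canonical barrier of Hildebrand (2014) and Fox (2015), whose strong self-concordance is pointed out by Laddha *et al.* (2020).

Our encoding of a vector by signs of Gaussian projections is familiar from one-bit compressed sensing (Plan and Vershynin, 2013). Our deterministic lower bound borrows the idea of a hidden chain from Nemirovski (1994), and that of maintaining large fibers from Raz and McKenzie (1999).

### Outline

Section II records the counting lower bounds. Section III shows that the canonical barrier tolerates large Gaussian perturbations, and Section IV turns this into a protocol for a pair of cones. Section V proves the main result: for some $a=O(n^{5/2}\log n\log(n/\varepsilon))$,

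$$B_{\rm rand}(\mathcal G;\varepsilon,a)=O(n\log(n/\varepsilon)).$$

This is optimal up to a constant factor for $\mathcal F_L$ when $\varepsilon\le1/n$, and for $\mathcal F_{SC,M}$ when $M\le n/\varepsilon$. The protocol has $O(\sqrt n\log(n/\varepsilon))$ stages. It lowers the cost of one direction only, and does not improve the total. Section VI shows that deterministic protocols with polynomial $a$ need polynomially more bits from $P_2$. Section VII gives an extension and some open questions.

## II. LOWER BOUNDS BY COUNTING

The following is the argument of Tsitsiklis and Luo, adapted to randomized protocols.

**PROPOSITION 2.1.** *For every $a$,*

(i) $B_{\rm rand}(\mathcal F_L;\varepsilon,a)\ge n\log(1/(8\varepsilon))-1$;

(ii) $B_{\rm rand}(\mathcal F_{SC,M};\varepsilon,a)\ge\frac n2\log(n/(70\varepsilon))-1$.

*Proof.* Once $f_1$ and the random variables are fixed, a protocol in which $P_2$ sends at most $b$ bits has at most $2^b$ outputs. Let $y$ be uniform in the cube.

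For (i), take $f_1=0$ and $f_2(x)=\frac14\|x-y\|_\infty$. A given output is correct with probability at most $(8\varepsilon)^n$, so $2^b(8\varepsilon)^n\ge2/3$.

For (ii), take $f_1(x)=|x|^2/2$ and $f_2(x)=|x-y|^2/2$. An output $x$ is correct only if $|y-2x|\le2\sqrt\varepsilon$. This has probability at most $(70\varepsilon/n)^{n/2}$. ■

## III. THE CANONICAL BARRIER UNDER GAUSSIAN PERTURBATIONS

Let $K\subset\mathbb R^N$ be a *regular* cone: closed, convex, with nonempty interior, and containing no line. Let $K^*=\{v:\langle u,v\rangle\ge0\text{ for all }u\in K\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

We use the following result. It rests on work of Calabi (1972) and Cheng and Yau (1982), and is contained in Theorems 1.3–1.5 of Fox (2015); see also Hildebrand (2014).

**THEOREM 3.1.** *There is a smooth function $\varphi$ on $\operatorname{int}K$, with positive definite Hessian $H$, which tends to $+\infty$ at the boundary and satisfies*

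$$\ln\det H=2\varphi,\qquad \varphi(\lambda x)=\varphi(x)-N\ln\lambda\quad(\lambda>0).\tag{3.1}$$

*This function is self-concordant, and the Riemannian metric $H$ has nonpositive Ricci curvature.*

A linear change of coordinates affects this statement only by adding a constant to the first equation.

Put $s(x)=-\varphi'(x)$, $\|u\|_x^2=\langle H(x)u,u\rangle$, and $(\|v\|_x^*)^2=\langle H(x)^{-1}v,v\rangle$. We need some standard properties of logarithmically homogeneous self-concordant barriers (Nesterov and Nemirovskii, 1994):

$$H(x)x=s(x),\qquad\langle x,s(x)\rangle=N,\tag{3.2}$$

$$\|u\|_x\le\langle u,s(x)\rangle\ \ (u\in K),\qquad\|v\|_x^*\le\langle x,v\rangle\ \ (v\in K^*).\tag{3.3}$$

Moreover, if $\|h\|_x\le r<1$, then $x+h\in\operatorname{int}K$ and

$$(1-r)^2H(x)\preceq H(x+h)\preceq(1-r)^{-2}H(x).\tag{3.4}$$

The next lemma is the strong self-concordance mentioned in Section I.

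**LEMMA 3.2.** *Suppose that $H(x)=I$, and let $T_k=\partial_kH(x)$. Then the matrix $Q_{ij}=\operatorname{tr}(T_iT_j)$ satisfies $Q=\sum_kT_k^2\preceq4I$. Also, $\sum_k\operatorname{tr}(YT_k)^2\le4\|Y\|_F^2$ for every symmetric matrix $Y$.*

*Proof.* The identity $Q=\sum T_k^2$ follows from the symmetry of third derivatives. At $x$, the Ricci tensor of the Hessian metric is $\frac14\big(Q-\sum_k(\operatorname{tr}T_k)T_k\big)$. By (3.1) and (3.2), $\operatorname{tr}T_k=-2x_k$ and $\sum_kx_kT_k=-2I$. The Ricci tensor is therefore $Q/4-I$, which gives $Q\preceq4I$. Thus the map $u\mapsto\sum u_kT_k$ has norm at most 2 into the Frobenius norm, and so does its adjoint. ■

Inequality (3.4) controls steps of length less than one. We now show that the gradient remains linear, up to a small error, along a random step of length about $N^{1/4}$.

**LEMMA 3.3.** *For every $\rho\in(0,\frac12]$ there is a constant $c>0$, depending only on $\rho$, with the following property. Suppose that $\|H(x)-I\|_F\le\rho/4$, that $\tau\le c/\sqrt N$, and that $G$ is Gaussian with mean zero and covariance $\tau I$. Then, with probability at least $1-\tau$, there exists $y\in\operatorname{int}K$ such that*

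$$|y-x-G|\le\rho,\qquad|s(y)-s(x)+G|\le\rho,\qquad\|H(y)-I\|\le\rho.$$

*Proof.* The letter $C$ denotes absolute constants, and $c\le1$ will be chosen small. Let $W$ be a standard Brownian motion and take $G=W_\tau$. Let $X$ solve

$$dX=H(X)^{-1/2}\,dW,\qquad X_0=x.$$

Stop all processes at $\sigma$, the smaller of $\tau$ and the first time at which $\|H(X)-I\|=\rho$. The set $\{y:\|H(y)-I\|\le\rho\}$ is a compact subset of $\operatorname{int}K$, since it is bounded by (3.2) and $\varphi$ is bounded on it by (3.1). Hence $X$ is well defined up to time $\sigma$.

Differentiating the first equation in (3.1) once and twice gives

$$\sum_{k,l}(H^{-1})_{kl}\varphi_{kli}=2\varphi_i,\qquad\sum_{k,l}(H^{-1})_{kl}\varphi_{klij}=2H_{ij}+Q_{ij},$$

where now $Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH)$. By Lemma 3.2, $0\preceq Q\preceq4H$. Itô's formula then yields

$$ds(X)=-H^{1/2}dW+s\,dt,\qquad dH(X)=dZ+(H+Q/2)\,dt.\tag{3.5}$$

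Here $Z_0=0$ and $dZ=\sum_kA_k\,dW_k$, where $A_k$ is the derivative of $H$ in the direction $H^{-1/2}e_k$. The drift of $H$ has operator norm at most $9/2$. Since $\|H\|\le3/2$, Lemma 3.2 gives

$$\sum_kA_k^2\preceq9I,\qquad\sum_k\operatorname{tr}(YA_k)^2\le9\|Y\|_F^2.\tag{3.6}$$

*The operator norm of $Z$.* The drift of $\operatorname{tr}Z^{2p}$ is

$$p\sum_k\sum_{j=0}^{2p-2}\operatorname{tr}(Z^jA_kZ^{2p-2-j}A_k)\le p(2p-1)\sum_k\operatorname{tr}(Z^{2p-2}A_k^2)\le9p(2p-1)\operatorname{tr}Z^{2p-2}.$$

The first inequality follows by diagonalizing $Z$ and applying the arithmetic–geometric mean inequality. Taking $p=1,2,3$ in turn, we obtain $E\|Z_t\|_F^2\le9Nt$ and $E\operatorname{tr}Z_\sigma^6\le CN\tau^3\le Cc\tau$. If $\sigma<\tau$, then $\|Z_\sigma\|\ge\rho-\rho/4-9\tau/2\ge\rho/2$. Hence

$$P(\sigma<\tau)\le Cc\tau/\rho^6.\tag{3.7}$$

*The Frobenius norm of $Z$.* By Itô's formula and (3.6), $\|Z_t\|_F^2\le9Nt+L_t$, where $L$ is a martingale whose quadratic variation grows at rate at most $36\|Z\|_F^2$. Doob's inequality gives $E\sup_tL_t^2\le CN\tau^2$. Also, (3.5) shows that $\|H(X_t)-I\|_F\le2+\|Z_t\|_F$ when $c$ is small.

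*The linearization errors.* Let $J$ be either $H^{-1/2}-I$ or $H^{1/2}-I$, and let $U_t=\int_0^tJ\,dW$. The eigenvalues of $H$ lie in $[\frac12,\frac32]$, so

$$\|J\|\le\tfrac12,\qquad\|J\|_F^2\le\|H-I\|_F^2\le8+2\|Z\|_F^2.$$

In particular, $E|U_t|^2\le\tau(8+18N\tau)\le26c$. Write $|U_t|^2=L'_t+\int_0^t\|J\|_F^2\,dt'$. The martingale $L'$ has quadratic variation growing at rate at most $|U|^2$, so $E(L'_\sigma)^2\le26c\tau$. Furthermore,

$$|U_\sigma|^2\le26c+2\tau\sup_t|L_t|+|L'_\sigma|.$$

Each of the last two terms has second moment at most $Cc\tau$. If $26c\le\rho^2/8$, Chebyshev's inequality gives

$$P(|U_\sigma|>\rho/2)\le Cc\tau/\rho^4.\tag{3.8}$$

On the event $\sigma=\tau$, take $y=X_\tau$. Then $y-x-G$ equals $U_\tau$ for the first choice of $J$. For the second choice, $s(y)-s(x)+G=-U_\tau+\int_0^\tau s\,dt$, and the integral has norm at most $\tau\sqrt{2N}\le\rho/2$. For $c$ small enough, the failure probabilities in (3.7) and in the two instances of (3.8) sum to at most $\tau$. ■

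## IV. A PROTOCOL FOR TWO CONES

In this section $P_1$ knows a regular cone $K_1\subset\mathbb R^N$, $N\ge2$, with canonical barrier $\varphi$. Processor $P_2$ knows a closed convex cone $K_2$, whose polar is $K_2^\circ=-K_2^*$. The processors maintain a point $x\in K_1$ and a point $v\in K_1^*$. For any

$$x^*\in K_1\cap K_2,\qquad s^*\in K_1^*\cap K_2^\circ,$$

we measure progress by the nonnegative quantity

$$\Psi(x,v)=\langle x,s^*\rangle+\langle x^*,v\rangle.$$

This function is linear, so unbiased noise in $(x,v)$ does not change its expectation. The noise only has to leave $v$ close to $s(x)$, and Lemma 3.3 will ensure that it does.

Fix

$$\eta=10^{-3},\qquad\rho=\eta^2,\qquad\theta=\frac{\eta}{12\sqrt N},\qquad\tau=\frac{\pi\eta^2}{2k},$$

where $k$ is the least integer for which $\tau\le\min\{c/\sqrt N,\ \eta\theta/16\}$ and $c$ comes from Lemma 3.3. Then $k=O(\sqrt N)$.

The processors share a linear coordinate system, which they update as they go. Primal and dual vectors are transformed so that their pairing, and hence $\Psi$, is unchanged. Each stage is described in the current coordinates. At its start both processors know vectors $x,v,r$ such that $x\in\operatorname{int}K_1$ and

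$$\|H(x)-I\|_F\le\rho/4,\qquad\|v-s(x)\|_x^*\le\eta/4,\qquad|v+r-s(x)|\le\rho.\tag{4.1}$$

These conditions imply $|x|,|v|\le2\sqrt N$ and $|r|\le\eta/2$. Together with (3.3), they also imply

$$\tfrac12\langle u,s(x)\rangle\le\langle u,v\rangle\quad(u\in K_1),\qquad|x^*|+|s^*|\le2\Psi(x,v).\tag{4.2}$$

A stage consists of four steps.

1. $P_2$ computes the Euclidean projection $u$ of $\theta(x+v)+r$ onto $K_2$, and sets $\delta=u-\theta x$. Note that $|\delta|\le6\theta\sqrt N+|r|\le\eta$. Write $\delta=|\delta|e$ with $|e|=1$.

2. Let $\xi_1,\dots,\xi_k$ be fresh shared standard Gaussian vectors. $P_2$ draws independent signs $\epsilon_j$ with mean $|\delta|/\eta$, and sends the $k$ signs $\sigma_j=\epsilon_j\operatorname{sign}\langle\xi_j,e\rangle$.

3. Both processors compute
$$\Delta=\frac{\eta\sqrt{\pi/2}}{k}\sum_j\sigma_j\xi_j,\qquad x'=x+\Delta,\qquad v'=v+r-\Delta.$$

4. $P_1$ tests whether $x'\in\operatorname{int}K_1$, $\|H(x')-I\|\le\frac12$, and $\|v'-s(x')\|_{x'}^*\le\eta/4$, and announces the outcome. If the test fails, nothing changes. If it succeeds, $(x',v')$ replaces $(x,v)$. Then $P_1$ restores (4.1) by sending a rounded copy of $H(x')^{-1/2}$, which defines the new coordinates, and a rounded copy of $s(x')-v'$ in those coordinates, which is the new $r$.

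The numbers sent in step 4 are bounded by 2, and precision $\rho/(100N)$ is sufficient. Thus in each stage $P_1$ sends $O(N^2\log N)$ bits and $P_2$ sends $O(\sqrt N)$.

In the next two lemmas, probabilities are conditional on the past.

**LEMMA 4.1.** *We have $E\Delta=\delta$ and $\operatorname{Cov}\Delta\preceq\tau I$. Moreover, $\Delta=G+\zeta e$, where $G$ is Gaussian with mean zero and covariance $\tau I$, and $P(|\zeta|>2\eta)\le2\tau/\eta^2$.*

*Proof.* The signs $\sigma_j$ are independent of the components of the $\xi_j$ orthogonal to $e$. The component of $\Delta$ orthogonal to $e$ is therefore Gaussian with covariance $\tau(I-ee^T)$, and is independent of

$$\langle\Delta,e\rangle=\frac{\eta\sqrt{\pi/2}}k\sum_j\epsilon_j|\langle\xi_j,e\rangle|.$$

This variable has mean $|\delta|$ and variance at most $\tau$. To obtain $G$, replace it by an independent centered Gaussian variable of variance $\tau$. Then $\zeta$ has mean $|\delta|\le\eta$ and variance at most $2\tau$, and Chebyshev's inequality applies. ■

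**LEMMA 4.2.** *The test in step 4 fails with probability at most $3\tau/\eta^2$.*

*Proof.* Except with that probability, $|\zeta|\le2\eta$ and Lemma 3.3 supplies a point $y$ for $G$. Put $h=x'-y$. Then $|G+h-\Delta|\le\rho$, so $|h|\le3\eta$ and $\|h\|_y\le4\eta$. By (3.4), $x'\in\operatorname{int}K_1$, and $\|H-I\|\le10\eta$ on the segment from $y$ to $x'$. Hence $|s(x')-s(y)+h|\le30\eta^2$, and

$$|s(x')-s(x)+\Delta|\le30\eta^2+2\rho.$$

By (4.1), $v'$ is within $\rho$ of $s(x)-\Delta$. Thus $\|v'-s(x')\|_{x'}^*\le34\eta^2<\eta/4$. ■

**PROPOSITION 4.3.** *If $\Psi_T$ is the value of $\Psi$ after $T$ stages, then $E\Psi_T\le(1-\theta/2)^T\Psi_0$.*

*Proof.* Condition on the past, and write $\Psi=\Psi(x,v)$. The residual $w=\theta(x+v)+r-u$ of the projection in step 1 belongs to $K_2^\circ$. By Lemma 4.1,

$$Ex'=(1-\theta)x+u,\qquad Ev'=(1-\theta)v+w.$$

We have $\langle u,s^*\rangle\le0$ and $\langle x^*,w\rangle\le0$. Consequently the proposed change

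$$D=\Psi(x',v')-\Psi=\langle\Delta,s^*-x^*\rangle+\langle x^*,r\rangle$$

satisfies $ED\le-\theta\Psi$. By Lemma 4.1 and (4.2), $\operatorname{Var}D\le4\tau\Psi^2$.

Let $\chi$ be the indicator that the test succeeds, and let $q=1-E\chi\le3\tau/\eta^2\le\frac14$. The actual change is $\chi D$, and

$$E(\chi D)=(1-q)ED+\operatorname{Cov}(\chi,D)\le-\tfrac34\theta\Psi+2\Psi\sqrt{\tau q}\le-\tfrac34\theta\Psi+\frac{4\tau}\eta\Psi\le-\tfrac12\theta\Psi.\qquad■$$

## V. AN OPTIMAL PROTOCOL FOR CONVEX FUNCTIONS

**THEOREM 5.1.** *For the class $\mathcal G$ there is a randomized protocol with error probability at most $\varepsilon$ and $O(\sqrt n\log(n/\varepsilon))$ stages, in which*

- *$P_2$ sends $O(n\log(n/\varepsilon))$ bits, and*
- *$P_1$ sends $O(n^{5/2}\log n\,\log(n/\varepsilon))$ bits.*

*Proof.* In this proof, "polynomial" means bounded by a fixed power of $n/\varepsilon$. Subtracting constants, we may assume that $f_i(0)=0$, so that $|f_i|\le\sqrt n$.

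*Regularization.* Let $\gamma=\varepsilon/(4(n+1))$ and, for $p\in\mathbb R^n$, define

$$F_i(p)=\min_{p'\in[0,1]^n}\Big\{f_i(p')+\frac{|p-p'|^2}{2\gamma}\Big\}+\frac\gamma2|p|^2.$$

This function is $\gamma$-strongly convex, and its gradient is $(2/\gamma)$-Lipschitz. Let $\Pi$ be the projection onto the cube. For $p'$ in the cube,

$$f_i(\Pi p)\le f_i(p')+|p-p'|\le f_i(p')+\frac{|p-p'|^2}{2\gamma}+\frac\gamma2,$$

so $f_i(\Pi p)\le F_i(p)+\gamma/2$. On the cube we also have $F_i\le f_i+\gamma n/2$. Therefore, if $p^*$ minimizes $F_1+F_2$, then $\Pi p^*$ is $(\varepsilon/4)$-optimal for $f_1+f_2$. It is enough to find $p^*$ within distance $\varepsilon/4$.

*Reduction to a known optimal value.* Let $F_i^*$ be the convex conjugate of $F_i$. For $z=(p,q)\in\mathbb R^{2n}$, put

$$g_1(z)=F_1(p)+F_1^*(q),\qquad g_2(z)=F_2(p)+F_2^*(-q).$$

By Fenchel's inequality $g_1+g_2\ge0$, with equality at $z^*=(p^*,F_1'(p^*))$. With $\mu=\gamma/2$, each $g_i$ is $\mu$-strongly convex and has a $(1/\mu)$-Lipschitz gradient. Since $|F_i(0)|\le\sqrt n$ and $F_i(p)\ge\gamma|p|^2/2-\sqrt n$, the minimizers of $F_1$ and of $F_1+F_2$ have polynomial norm. It follows that $|z^*|$, $|g_1(0)|$ and $|g_1'(0)|$ are polynomial.

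*The cones.* Let $N=2n+2$ and

$$K_1=\operatorname{cl}\{\lambda(1,z,t):\lambda>0,\ t\ge g_1(z)\},\qquad K_2=\operatorname{cl}\{\lambda(1,z,t):\lambda>0,\ t\le-g_2(z)\}.$$

The cone $K_1$ is regular because $g_1$ is finite and strongly convex. The point $x^*=(1,z^*,g_1(z^*))$ lies in both cones. Put $w^*=g_1'(z^*)=-g_2'(z^*)$, and define the linear functional $s^*$ by

$$\langle(1,z,t),s^*\rangle=t-g_1(z^*)-\langle w^*,z-z^*\rangle.$$

By convexity, $s^*\in K_1^*\cap K_2^\circ$.

*Initialization.* Take $x_0=(1,0,\lceil g_1(0)\rceil+1)$. The symmetric set $\Omega=(K_1-x_0)\cap(x_0-K_1)$ contains a ball of inverse polynomial radius. It also lies in a ball of polynomial radius. Indeed, by the quadratic growth of $g_1$, there is a polynomial $\Gamma$ such that the norm of each $(\lambda,z,t)\in K_1$ is at most a polynomial multiple of $t+\Gamma\lambda$.

By (3.2)–(3.4),

$$\{h:\|h\|_{x_0}\le1\}\subset\Omega\subset\{h:\|h\|_{x_0}\le N\}.$$

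Hence $\|H(x_0)\|$ and $\|H(x_0)^{-1}\|$ are polynomial. Processor $P_1$ can therefore establish (4.1), with $r=0$, by sending $x_0$ and rounded copies of $H(x_0)^{-1/2}$ and $s(x_0)$. This takes $O(N^2\log(n/\varepsilon))$ bits, and $\Psi_0$ is polynomial.

Now run $T=O(\sqrt N\log(n/\varepsilon))$ stages of the protocol of Section IV. By Proposition 4.3 and Markov's inequality, we can choose $T$ so that $\Psi_T\le\varepsilon\mu^2/8$ with probability at least $1-\varepsilon$. The bit counts are as claimed.

*Recovery of the solution.* Return to the original coordinates, and write the final point as $x=\lambda(1,z,t)$. By (3.3), $s=s(x)$ is positive on nonzero elements of $K_1$, including $(0,0,1)$. So it has the form

$$\langle(1,z',t'),s\rangle=\kappa\,(t'-\ell(z')),$$

where $\kappa>0$ and $\ell\le g_1$ is affine. Let $w$ be the gradient of $\ell$, and define

$$d_1=\langle x,s^*\rangle/\lambda,\qquad d_2=\langle x^*,s\rangle/\kappa=g_1(z^*)-\ell(z^*).$$

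By (4.2), $\lambda d_1+\kappa d_2\le2\Psi_T$. Strong convexity and smoothness of $g_1$ give, respectively,

$$d_1\ge\tfrac\mu2|z-z^*|^2,\qquad d_2\ge\tfrac\mu2|w-w^*|^2.$$

Using (3.2), we obtain

$$N=\lambda\kappa\big(d_1+d_2-\langle w-w^*,z-z^*\rangle\big)\le\frac2\mu\lambda\kappa(d_1+d_2)\le\frac4\mu\max\{\lambda,\kappa\}\Psi_T.$$

Thus $\max\{\lambda,\kappa\}\ge\mu/\Psi_T$.

If $\lambda\ge\kappa$, then $|z-z^*|\le2\Psi_T/\mu$, and $P_1$ sets $\hat z=z$. Otherwise $|w-w^*|\le2\Psi_T/\mu$, and $P_1$ sets $\hat z=(g_1')^{-1}(w)$. In either case $|\hat z-z^*|\le2\Psi_T/\mu^2\le\varepsilon/4$. The output is $\Pi\hat p$, where $\hat z=(\hat p,\hat q)$. ■

**COROLLARY 5.2.** *There is an absolute constant $C$ such that, whenever $a\ge Cn^{5/2}\log n\log(n/\varepsilon)$,*

(i) $B_{\rm rand}(\mathcal F_L;\varepsilon,a)=\Theta(n\log(1/\varepsilon))$ *if* $\varepsilon\le1/n$;

(ii) $B_{\rm rand}(\mathcal F_{SC,M};\varepsilon,a)=\Theta(n\log(n/\varepsilon))$ *if* $1\le M\le n/\varepsilon$.

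*Proof.* Combine Theorem 5.1 with Proposition 2.1. In (ii), first divide the functions and $\varepsilon$ by $M\sqrt n$. ■

In particular, under any distribution of the inputs, $P_1$ learns only $O(n\log(n/\varepsilon))$ bits of information about $f_2$. Under the conditions of Corollary 5.2, this is the order of the amount that the answer itself can reveal.

Shared randomness is only a convenience. Each processor can first replace its function by an element of a finite $(\varepsilon/8)$-net in the supremum norm, and the logarithm of the size of this net is $(n/\varepsilon)^{O(n)}$. The sampling argument of Newman (1991) then lets $P_1$ select all the random variables by sending $O(n\log(n/\varepsilon))$ additional bits.

If $P_2$ sends its step in full, we obtain the deterministic bound anticipated in Section I.

**PROPOSITION 5.3.** *For $a$ as in Corollary 5.2, $B_{\rm det}(\mathcal G;\varepsilon,a)=O(n^{3/2}\log n\,\log(n/\varepsilon))$.*

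*Proof.* Let $P_2$ send a vector $\Delta$ with $|\Delta-\delta|\le\theta/4$, using $O(N\log N)$ bits. The proof of Lemma 4.2, with $y=x$ and $G=0$, shows that the test always succeeds. By (4.2), the rounding changes $D$ by at most $\theta\Psi/2$, so $D\le-\theta\Psi/2$ at every stage. The rest of the proof of Theorem 5.1 is unchanged. ■

## VI. A LOWER BOUND FOR DETERMINISTIC PROTOCOLS

**THEOREM 6.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $\varepsilon\le1/n$, and all $a$,*

$$B_{\rm det}(\mathcal F_L;\varepsilon,a)\ge c\,\frac{n^{5/4}}{(\log(n+a))^{1/4}}.$$

The inputs will encode a path through a layered graph. At each step, a vector held by $P_2$ is correlated with exactly one of many vectors held by $P_1$. We show that a deterministic protocol spends $\Omega(n)$ bits of $P_2$ per step, while all the steps fit into the same $n$ dimensions.

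### The Instances

In this section, put

$$m=\lfloor n/2\rfloor,\quad N=(n+a)^4,\quad S=n^2N,\quad\Lambda=\sqrt{10m\ln S},\quad t=\big\lfloor\sqrt{m/(160\Lambda)}\big\rfloor.$$

If $t<2$, then $n/\log(n+a)$ is bounded and the theorem follows from Proposition 2.1. So assume $t\ge2$. In this case $t=\Theta\big((n/\log(n+a))^{1/4}\big)$.

Let $\mathcal Q=\{-1,1\}^m$, with the uniform measure. Call $y,y'\in\mathcal Q$ *almost orthogonal* if $|\langle y,y'\rangle|\le\Lambda$. For fixed $y$ and uniform $y'$, this fails with probability at most $2S^{-5}$.

A *group* is a set of nodes containing exactly $N$ nodes of each *type* $d$, for each integer $d\in[m/2,m]$. Take disjoint layers $V_0,\dots,V_t$, where $V_0=\{v_0\}$, each of $V_1,\dots,V_{t-1}$ is a group, and $V_t$ is the union of two groups. Their union $V$ has at most $S$ nodes. Write $d(w)$ for the type of $w$. Fix pairwise almost orthogonal labels $u_v\in\mathcal Q$, $v\in V$; a random choice works.

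The input of $P_1$ is encoded by $\alpha\in\mathcal Q^V$, and that of $P_2$ by a *table* $\beta\in\mathcal Q^V$. For each path $z=(z_0,\dots,z_t)$, with $z_j\in V_j$, define vectors in $\mathbb R^{2m}$ by

$$p_z=\Big(\sum_{j=0}^{t-1}\beta_{z_j},\ \sum_{j=0}^tu_{z_j}\Big),\qquad q_z=\Big(\sum_{j=1}^t\frac{\alpha_{z_j}}{d(z_j)},\ -\frac1m\sum_{j=0}^t\omega_ju_{z_j}\Big).$$

Here $\omega_0=\omega_t=\frac12$ and the other $\omega_j$ equal 1. Note that $|q_z|\le4t/\sqrt m$. Let

$$\Phi_1(p)=\max_z\langle p,q_z\rangle,\qquad\Phi_2(p)=\frac{8t}{\sqrt m}\operatorname{dist}\big(p,\operatorname{conv}\{p_z\}\big).$$

For $x\in[0,1]^n$, define $p(x)$ by $p_l=2(t+1)(x_l-\frac12)$ for $l\le2m$, and set $f_i(x)=\Phi_i(p(x))/(200t^2)$. Each $\Phi_i(p(x))$ vanishes somewhere on the cube and is $48t^2$-Lipschitz in the supremum norm. Hence $f_i\in\mathcal F_L$. Also, $f_1$ depends only on $\alpha$, and $f_2$ only on $\beta$.

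Given $\alpha$, say that $\beta$ *follows* $(v_0,\dots,v_j)$ if

- $\langle\beta_{v_{i-1}},\alpha_{v_i}\rangle=d(v_i)$ for $1\le i\le j$, and
- every other pair $\beta_v,\alpha_w$ is almost orthogonal.

For a set $\mathcal T$ of tables, let $\mathcal T^r$ consist of the tables obtained from members of $\mathcal T$ by changing at most $r$ coordinates in each entry.

**LEMMA 6.2.** *Suppose that $\tilde\beta$ follows $z^*=(v_0,\dots,v_t)$ and that $\beta\in\{\tilde\beta\}^{2t}$. If $x$ is $\varepsilon$-optimal for the input $(\alpha,\beta)$, then $v_t$ is the only node $w\in V_t$ with $\langle p(x),(0,u_w)\rangle>m/2$.*

*Proof.* Passing from $\tilde\beta$ to $\beta$ changes each inner product with an $\alpha_w$ by at most $4t\le\Lambda$. Thus $\langle\beta_v,\alpha_w\rangle/d(w)$ is within $4\Lambda/m$ of 1 if $(v,w)$ is an edge of $z^*$, and within $4\Lambda/m$ of 0 otherwise.

For a path $z$, let $E_j$ be the indicator that $z_j=v_j$. Up to errors of at most $8t^2\Lambda/m\le1/20$,

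$$\langle p_{z^*},q_z\rangle\approx\sum_{j=1}^tE_j-\sum_{j=0}^t\omega_jE_j=\frac{E_t-1}2,\qquad\langle p_z,q_{z^*}\rangle\approx\sum_{j=0}^{t-1}E_j-\sum_{j=0}^t\omega_jE_j=\frac{1-E_t}2.$$

The first relation shows that $\min(\Phi_1+\Phi_2)\le1/20$ on the image of the cube. For large $n$ we have $200t^2\varepsilon\le1/20$, so $p=p(x)$ satisfies $\Phi_1(p)+\Phi_2(p)\le1/10$.

Let $\sum\lambda_zp_z$ be the point of the convex hull nearest to $p$, and let $\delta$ be its distance from $p$. Let $\lambda(w)$ be the total weight of the paths ending at $w$. Since $\Phi_1(p)\ge\langle p,q_{z^*}\rangle$, the second relation gives

$$\frac{1-\lambda(v_t)}2+\frac{4t\delta}{\sqrt m}\le\frac3{20}.$$

Hence $\lambda(v_t)\ge0.7$ and $\delta/\sqrt m\le3/80$. Finally, $\langle p,(0,u_w)\rangle/m$ differs from $\lambda(w)$ by at most $(t+1)\Lambda/m+\delta/\sqrt m\le1/20$. ■

### Two Combinatorial Lemmas

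Write $\beta^{v\leftarrow y}$ for $\beta$ with its entry at $v$ replaced by $y$, and let $\mathcal T[\beta,v]=\{y:\beta^{v\leftarrow y}\in\mathcal T\}$. Call $v$ *free for* $(\mathcal T,\beta)$ if $\mathcal T^2[\beta,v]$ has density greater than $\frac12$ in $\mathcal Q$.

**LEMMA 6.3.** *For every $\mathcal T$, the tables $\beta\in\mathcal T$ for which more than $N/2$ nodes are not free have density at most $2^{-N/(2m)}$ in $\mathcal Q^V$.*

*Proof.* Number the nodes $1,\dots,|V|$. Let $\nu_i(\beta)$ count the nodes beyond $i$ that are not free for $(\mathcal T,\beta)$. Say that $\beta\in\mathcal T$ is an *$i$-source* of $\beta'$ if the two tables agree beyond entry $i$ and differ in at most one coordinate of each other entry. Let $Y_i(\beta')$ be the maximum of $(1+1/m)^{\nu_i(\beta)}$ over the $i$-sources of $\beta'$, or zero if there are none.

We claim that $EY_i\ge EY_{i-1}$. Fix all entries of $\beta'$ except the $i$th, and regard both functions as functions on $\mathcal Q$. If $i$ is free for every $(i-1)$-source of every table on this line, then $Y_i\ge Y_{i-1}$ pointwise.

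Otherwise, let $\beta$ be such a source for which $i$ is not free. The support of $Y_{i-1}$ on the line is contained in $\mathcal T^2[\beta,i]$, so it has density at most $\frac12$. By the edge isoperimetric inequality for the cube, adding all neighbors enlarges any set of such density by a factor of at least $1+1/m$. Apply this to the level sets of $Y_{i-1}$. Since $Y_i(y)\ge Y_{i-1}(y')/(1+1/m)$ whenever $y'$ equals or neighbors $y$, the claim follows.

Therefore $E\big[1_{\mathcal T}(1+1/m)^{\nu_0}\big]=EY_0\le EY_{|V|}\le1$. Now apply Markov's inequality. ■

For $A\subset\mathcal Q$, let $A_\alpha$ be the set of elements of $A$ that are almost orthogonal to every $\alpha_w$.

**LEMMA 6.4.** *Fix a group, a set $A\subset\mathcal Q$, and for each $y\in A$ a set $F(y)$ of at most $N/2$ nodes. For uniformly random $\alpha$, the following holds with probability at least $1-2^{-N/(200m)}$. If $A_\alpha$ has density at least $2^{-m/100}$, then there are $y\in A$ and a node $w\notin F(y)$ in the group such that $\langle y,\alpha_w\rangle=d(w)$ and $y$ is almost orthogonal to $\alpha_{w'}$ for all $w'\ne w$.*

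*Proof.* Two subsets of $\mathcal Q$ at Hamming distance $D$ have densities whose product is at most $e^{-D^2/m}$ (Marton, 1996). Consequently, a uniform vector is within distance $m/4$ of a given set of density at least $2^{-m/100}$, except with probability $e^{-m/20}\le\frac12$.

We make $R=\lfloor N/8\rfloor$ attempts to find $(y,w)$, keeping a set of *exposed* nodes that is initially empty. Let $A'\supset A_\alpha$ consist of the elements of $A$ that are almost orthogonal to the vectors of all exposed nodes. In each attempt, draw $w$ uniformly from the unexposed nodes of the group. Let $y$ be a point of $A'$ nearest to $\alpha_w$, with ties broken by a fixed rule. There are two ways to fail.

- The attempt is a *miss* if $\langle y,\alpha_w\rangle\ne d(w)$ or $w\in F(y)$.
- Otherwise, it is *blocked by* $w'$ if $w'$ is the first node other than $w$ whose vector is not almost orthogonal to $y$. Such a node is unexposed.

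We then expose $w$, and $w'$ if it exists. At most $N/4$ nodes are ever exposed. If the assertion of the lemma is false for $\alpha$, then every attempt fails, and every set $A'$ has density at least $2^{-m/100}$.

Fix a record that specifies, for each attempt, either "miss" or the blocking node. To bound its probability, inspect only the vectors that this record exposes, in order. Each of them is uniform and independent of everything inspected before.

With probability at least $\frac12$, the vector $\alpha_w$ is within distance $m/4$ of $A'$, so that $\langle y,\alpha_w\rangle$ is one of the types. The point $y$ depends on the value of this vector but not on its index $w$. At least $N/4$ of the at most $mN$ candidates for $w$ are unexposed, have the right type, and lie outside $F(y)$. Hence a miss has conditional probability at most $1-1/(8m)$. Blocking by a specified node has conditional probability at most $2S^{-5}$.

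Summing over records, the probability of failure is at most

$$\big(1-1/(8m)+2S^{-4}\big)^R\le2^{-N/(200m)}.\qquad■$$

### Proof of Theorem 6.1

Let $b_0=\lfloor m/200\rfloor$. Suppose that some deterministic protocol has $P_2$ send at most $(t-1)b_0$ bits. We derive a contradiction.

For a partial transcript $h$, let $\mathcal T_h$ be the set of tables consistent with the bits sent by $P_2$ in $h$. These sets do not depend on $\alpha$, and there are at most $2^{a+n^2+1}$ of them.

Given $\alpha$, call a table $\beta$ *bad* if, for some $h$ and some $r\le2t$, one of the following occurs.

(a) $\beta\in\mathcal T_h^r$, and more than $N/2$ nodes are not free for $(\mathcal T_h^r,\beta)$.

(b) For some node $v$ and some group, the assertion of Lemma 6.4 fails for $A=\mathcal T_h^r[\beta,v]$. Here $F(y)$ is the set of nodes that are not free for $(\mathcal T_h^r,\beta^{v\leftarrow y})$, or the empty set if there are more than $N/2$ of them.

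Choose $\alpha$ and $\beta^0$ independently and uniformly. By Lemmas 6.3 and 6.4, the probability that $\beta^0$ can be made bad by replacing at most $t$ entries is at most

$$(S2^m)^t\,2^{a+n^2+1}(2t+1)\big(1+S(t+1)\big)\,2^{-N/(200m)}.$$

Since $N/m\ge(n+a)^3$, this is less than $\frac12$ for large $n$. All pairs $\beta^0_v,\alpha_w$ are almost orthogonal with probability at least $1-2S^{-3}$. We can therefore fix $\alpha$ and $\beta^0$ such that $\beta^0$ follows $(v_0)$ and no table within $t$ replacements of $\beta^0$ is bad.

We construct nodes $v_j\in V_j$, tables $\beta^j$, and partial transcripts $h_j$ consistent with $\alpha$, with the following properties:

(i) $\beta^j$ follows $(v_0,\dots,v_j)$ and differs from $\beta^0$ in at most $j$ entries;

(ii) $\beta^j\in\mathcal T_{h_j}^{2j}$, and $v_j$ is free for $(\mathcal T_{h_j}^{2j},\beta^j)$;

(iii) $h_j$ is complete or contains $jb_0$ bits sent by $P_2$.

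For $j=0$, take the empty transcript. Given the objects at step $j<t$, continue $h_j$ until $P_2$ has sent $b_0$ more bits or the protocol stops. With $\alpha$ fixed there are at most $2^{b_0}$ continuations $h$, and the corresponding sets $\mathcal T_h$ cover $\mathcal T_{h_j}$.

By (ii), the set $\mathcal T_{h_j}^{2j+2}[\beta^j,v_j]$ has density greater than $\frac12$. Also, $\mathcal Q_\alpha$ has density at least $\frac34$. Hence, for some continuation $h_{j+1}$, the set $A=\mathcal T_{h_{j+1}}^{2j+2}[\beta^j,v_j]$ has $A_\alpha$ of density at least $2^{-b_0}/4\ge2^{-m/100}$.

Because $\beta^j$ is not bad, the conclusion of Lemma 6.4 supplies $y\in A$ and a node $v_{j+1}\notin F(y)$ in a prescribed group of $V_{j+1}$. Let $\beta^{j+1}$ be $\beta^j$ with its entry at $v_j$ replaced by $y$. This table is not bad either, so $F(y)$ is its actual set of nonfree nodes. Properties (i)–(iii) follow.

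At step $t-1$, processor $P_2$ has no bits left, so the last continuation $h_t$ is unique and complete. Perform the last step twice, once for each group in $V_t$. We obtain two tables in $\mathcal T_{h_t}^{2t}$ that follow paths with different final nodes. Each is within $2t$ coordinates per entry of a member of $\mathcal T_{h_t}$.

On these two members, $P_1$ has the same input and sees the same transcript, so it outputs the same point. By Lemma 6.2, that point cannot be correct for both. Thus $P_2$ must send more than $(t-1)b_0$ bits, which proves the theorem. ■

## VII. POSSIBLE EXTENSIONS AND OPEN QUESTIONS

1. Tsitsiklis and Luo also asked about a constraint $c_1(x)+c_2(x)\le0$ in which only $P_i$ knows $c_i$. Suppose that this constraint is feasible, that $c_i\in\mathcal G$, and that $|c_i|\le1$. Introduce a variable $w\in[-1,1]$, put $\Gamma=(2\sqrt n+1)/\varepsilon$, and apply Theorem 5.1, after rescaling, to
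$$f_1+\Gamma(c_1-w)_+\quad\text{and}\quad f_2+\Gamma(c_2+w)_+.$$
With communication of the same order, $P_1$ obtains a point whose objective value exceeds the constrained optimum by at most $\varepsilon$, and which violates the constraint by at most $\varepsilon$.

2. For $\varepsilon=1/n$ and sufficiently large polynomial $a$, the deterministic cost lies between $n^{5/4}$ and $n^{3/2}$, up to logarithmic factors. The correct exponent is open.

3. Our protocol has $P_1$ send a new Hessian at every stage, so its total communication exceeds that of cutting plane protocols. We do not know whether $P_1$ can be held to nearly $n^2\log(1/\varepsilon)$ bits while $P_2$ sends $O(n\log(n/\varepsilon))$.

4. For $\mathcal F_L$ with $\varepsilon=n^{-o(1)}$, a gap of at most a factor $\log n$ remains between Theorem 5.1 and Proposition 2.1. It would also be useful to attain our bounds with a barrier that can be evaluated efficiently.

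## REFERENCES

ALISTARH, D., AND KORHONEN, J. H. (2021), Towards tight communication lower bounds for distributed optimisation, *in* "Advances in Neural Information Processing Systems 34."

BASU, A., KERGER, P., AND MOLINARO, M. (2025), Tight lower bounds for binary first-order oracles for convex optimization, arXiv:2511.02082.

CALABI, E. (1972), Complete affine hyperspheres I, *Sympos. Math.* **10**, 19–38.

CHENG, S. Y., AND YAU, S. T. (1982), The real Monge–Ampère equation and affine flat structures, *in* "Proceedings, 1980 Beijing Symposium on Differential Geometry and Differential Equations."

COHEN, M. B., LEE, Y. T., AND SONG, Z. (2019), Solving linear programs in the current matrix multiplication time, *in* "Proceedings, 51st STOC."

FOX, D. J. F. (2015), A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone, *Ann. Mat. Pura Appl.* **194**, 1–42. Theorem numbers refer to arXiv:1206.3176.

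GHADIRI, M., LEE, Y. T., PADMANABHAN, S., SWARTWORTH, W., WOODRUFF, D., AND YE, G. (2024), Improving the bit complexity of communication for distributed convex optimization, *in* "Proceedings, 56th STOC."

HILDEBRAND, R. (2014), Canonical barriers on convex cones, *Math. Oper. Res.* **39**, 841–850.

LADDHA, A., LEE, Y. T., AND VEMPALA, S. S. (2020), Strong self-concordance and sampling, *in* "Proceedings, 52nd STOC."

LEE, Y. T., SONG, Z., AND ZHANG, Q. (2019), Solving empirical risk minimization in the current matrix multiplication time, *in* "Proceedings, 32nd COLT."

MARTON, K. (1996), Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration, *Ann. Probab.* **24**, 857–866.

MILTERSEN, P. B., NISAN, N., SAFRA, S., AND WIGDERSON, A. (1998), On data structures and asymmetric communication complexity, *J. Comput. System Sci.* **57**, 37–49.

NEMIROVSKI, A. (1994), On parallel complexity of nonsmooth convex optimization, *J. Complexity* **10**, 451–463.

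NESTEROV, YU., AND NEMIROVSKII, A. (1994), "Interior-Point Polynomial Algorithms in Convex Programming," SIAM, Philadelphia.

NEWMAN, I. (1991), Private vs. common random bits in communication complexity, *Inform. Process. Lett.* **39**, 67–71.

PLAN, Y., AND VERSHYNIN, R. (2013), Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, *IEEE Trans. Inform. Theory* **59**, 482–494.

RAZ, R., AND MCKENZIE, P. (1999), Separation of the monotone NC hierarchy, *Combinatorica* **19**, 403–435.

TSITSIKLIS, J. N., AND LUO, Z.-Q. (1987), Communication complexity of convex optimization, *J. Complexity* **3**, 231–243.

VEMPALA, S. S., WANG, R., AND WOODRUFF, D. P. (2020), The communication complexity of optimization, *in* "Proceedings, 31st SODA."
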